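\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,theorem,cite}

\newcommand{\A}{{\mathcal A}}
\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Zb}{{\mathbb Z}}
\newcommand{\Nmb}{{\mathbf N}}
\newcommand{\Ncyc}{{\mathbf N}^{\circ}}
\newcommand{\ret}[1]{\langle #1\rangle}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theorembodyfont{\rmfamily}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Every word count expands in counts of nonoverlapping words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, over any finite alphabet, the indicator of a word of length \(m\geq3\) is a finite integer linear combination of shifted indicators of nonoverlapping (unbordered) words of length at most \(3m-6\).
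Hence every word count is an integer combination of counts of nonoverlapping words, exactly for circular samples and up to a bounded term for linear samples.
This extends to all words the reduction of runs to nonoverlapping words that underlies Takahashi's formulae for distributions of runs.
For alphabets with at least two letters, the factor 3 cannot be replaced by a number less than \(9/8\).
We also prove that the nonoverlapping words longer than \(k\) generate exactly those integer valued functions of finitely many coordinates that vanish on all sequences of period at most \(k\).
As applications, a linear form in counts of nonoverlapping words distinguishes two given positive Markov chains with a weighted error probability within a constant factor of the optimum, and a sequence is normal if and only if all sufficiently long nonoverlapping words have the correct frequency.

\noindent
Mathematics Subject Classification: 68R15, 05A05, 37B10, 62M02
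\end{abstract}

\section{Introduction}\label{secintro}
Our subject is the relation between the counts of arbitrary words and the counts of nonoverlapping words in a string.
Word counts are basic statistics in the theory of runs, in sequence analysis, and in tests of randomness \cite{koutras,good,nist,robin}.

A word is \emph{nonoverlapping} if two different occurrences of it can never share a letter.
Other names are unbordered word, bifix-free word, and aperiodic template.
About 26.8 percent of long binary words are nonoverlapping \cite{nielsen}.
For i.i.d.~letters, the generating function of a word count depends on the self-overlaps of the word, and it is simplest when there are none \cite{goulden,guibas,regnier}.
Several tests of randomness use only nonoverlapping words \cite{nist,rukhin}.

A run \(0^m\) overlaps itself in every possible way.
Takahashi \cite{takahashi} nevertheless derived the distributions of the classical run statistics of i.i.d.~binary trials from a formula for nonoverlapping words.
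His method rests on the fact that run counts are linear combinations of the counts of \(10,100,1000,\ldots\), apart from a boundary term.
One may ask whether this is a special property of runs, and whether any information is lost by counting nonoverlapping words only.

In this paper we show that such a reduction exists for every word. For a finite alphabet we obtain the following.\\
(i) The indicator of a word of length \(m\geq3\) is a finite integer combination of shifted indicators of nonoverlapping words of length at most \(3m-6\) (Theorem~\ref{mainth}). The identity holds for every sequence, so it requires no probabilistic assumption.\\
(ii) An integer valued function of finitely many coordinates has such an expansion in nonoverlapping words longer than \(k\) if and only if it vanishes on all sequences of period at most \(k\) (Theorem~\ref{longth}).\\
(iii) With at least two letters and \(m\geq12\), nonoverlapping words of length at least \(9m/8-9\) are needed even to determine the counts of the words of length \(m\) (Theorem~\ref{lowerth}).\\
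The words in an expansion may overlap one another. Thus (i) does not extend the multinomial formulae of \cite{takahashi} to all words; it extends the reduction on which they are based.

The closest earlier results that we know concern counting functions on free groups.
Grigorchuk \cite{grigorchuk}, building on work of Faiziev, expanded homogeneous quasimorphisms in \emph{infinite} series indexed by a family of nonoverlapping words; see \cite{fournier} for an account.
Hartnick and Schweitzer \cite{HS} noted that the finite span of that family is not invariant under automorphisms, and obtained an invariant space by admitting all words.
It follows from (i) that the nonoverlapping words already span their space.
Hartnick and Talambutsa \cite{HT} found all linear relations among counting functions modulo bounded functions.
Result (ii) is a linear version of the classical fact that a two-sided sequence whose nonoverlapping factors have bounded length is periodic; see \cite{ES,HN} for the corresponding problem on finite words.

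Induction on the length of the word alone does not prove (i), because by (iii) longer words must appear.
We work with ordered alphabets and with a subclass of nonoverlapping words, which we call dominant.
This class is compatible with two operations.
One replaces the letters by the return words to the largest letter, as in the theory of derived sequences \cite{durand}; it shortens the word.
The other identifies the two largest letters; it shrinks the alphabet.

Section~\ref{secflow} develops the two operations.
Sections~\ref{secmain}, \ref{seclong}, and \ref{seclength} prove (i), (ii), and (iii), respectively.
Section~\ref{secappl} gives the applications to tests, normal sequences, and free groups.

\section{Flows on words}\label{secflow}
Let \(B^*\) be the set of words over an alphabet \(B\), including the empty word, and let \(|w|\) be the number of letters of \(w\).
A \emph{border} of \(w\) is a nonempty word that is both a proper prefix and a suffix of \(w\).
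A nonempty word is nonoverlapping if and only if it has no border.

\begin{definition}
Let \(w=a_1\cdots a_t\), \(t\geq1\), be a word over a totally ordered alphabet.
It is left dominant if there is no \(j\) with \(1\leq j<t\) such that
\[a_{t-j+1}\geq a_1\quad\text{and}\quad a_{t-j+2}\cdots a_t=a_2\cdots a_j.\]
It is right dominant if there is no \(j\) with \(1\leq j<t\) such that
\[a_j\geq a_t\quad\text{and}\quad a_1\cdots a_{j-1}=a_{t-j+1}\cdots a_{t-1}.\]
It is dominant if it is left dominant or right dominant.
\end{definition}

\begin{lemma}\label{domlemma}
1.~Letters are dominant, and dominant words are nonoverlapping.\\
2.~A word whose first letter, or whose last letter, is strictly larger than all its other letters is dominant.\\
3.~A nonoverlapping word that begins or ends with the largest letter of the alphabet is dominant.\\
4.~Let \(\phi\) be a nondecreasing map of letters, applied to words letter by letter. If \(\phi(w)\) is dominant then so is \(w\).
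\end{lemma}
Proof)
A border of length \(j\) satisfies both displayed conditions, which gives part 1.
In part 2 the relevant inequality never holds.
In part 3 it can hold only with equality, and then the condition describes a border.
Both conditions are preserved by \(\phi\), which gives part 4.
\qed

A \emph{weighted alphabet} is a finite nonempty totally ordered set \(B\) with a nondecreasing weight \(\ell\colon B\to\{1,2,\ldots\}\).
The weight \(\ell(w)\) of a word is the sum of the weights of its letters.
A \emph{placed word} is a pair \((i,w)\) with \(i\in\Zb\) and \(w\) nonempty.
Its letters occupy consecutive intervals of \(\Zb\) starting at site \(i\), and a letter \(a\) occupies \(\ell(a)\) sites.

The \emph{interior} of a nonempty word is obtained by deleting its first and last letters; it is empty for words of one or two letters.
Given \(\Lambda\in\{0,1,2,\ldots\}\cup\{\infty\}\), a word is \emph{in range} if its interior has weight at most \(\Lambda\).
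This property passes to nonempty factors, and it does not depend on the first and last letters.

\begin{definition}
Let \(G\) be an abelian group.
A flow of range \(\Lambda\) over \(B\) is a \(G\)-valued function \(\mu\) on placed words such that
\begin{equation}\label{rules}
\mu(i,w)=\sum_{b\in B}\mu(i,wb)\quad\text{and}\quad
\mu(i,w)=\sum_{a\in B}\mu(i-\ell(a),aw),
\end{equation}
where each rule is required when the words on its right-hand side are in range.
For an integer \(k\geq0\), the flow is \(k\)-null if \(\mu(i,w)=0\) for all \(i\) and all dominant words \(w\) in range with \(\ell(w)>k\).
\end{definition}
The rules (\ref{rules}) are the consistency conditions for finite dimensional distributions; compare the extension relations for counting functions in \cite{HS,HT}.
We usually omit the place.
The words in a formula are then aligned along their common part as in (\ref{rules}), and \(\mu(w)=0\) means that \(\mu(i,w)=0\) for all \(i\).

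Throughout, \(\tau\) is the largest letter of \(B\), \(\lambda:=\ell(\tau)\), and \(D:=B\setminus\{\tau\}\).
In the rest of this section, \(\mu\) is a \(k\)-null flow of range \(\Lambda\) over \(B\).

\begin{lemma}\label{restrlemma}
If \(D\ne\emptyset\) and \(\lambda>k\), the restriction of \(\mu\) to words over \(D\) is a \(k\)-null flow of range \(\Lambda\) over \(D\).
\end{lemma}
Proof)
For \(w\in D^*\), the words \(w\tau\) and \(\tau w\) are dominant and have weight greater than \(k\).
Hence their terms in (\ref{rules}) vanish.
\qed

Next we cut words at the occurrences of \(\tau\).
Introduce a new letter \(\ret r\) for each \(r\in D^*\), with weight \(\ell(\ret r):=\ell(\tau r)\).
Order the set \(\Rc\) of these letters by weight, breaking ties arbitrarily.
If \(r\) is a prefix or a suffix of \(r'\) then \(\ret r\leq\ret{r'}\).
For \(u=\ret{r_1}\cdots\ret{r_t}\) let
\[\widehat u:=\tau r_1\tau r_2\cdots\tau r_t\tau\quad\text{and}\quad\mu'(i,u):=\mu(i,\widehat u).\]
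For empty \(u\) let \(\widehat u:=\tau\). In all cases \(\ell(\widehat u)=\ell(u)+\lambda\).

\begin{lemma}\label{derivedlemma}
Let \(M\geq\max\{\lambda,k\}\) be an integer such that \(\Lambda':=\Lambda-2M+\lambda\geq0\), and let \(R\) be the weighted alphabet of the letters of \(\Rc\) of weight at most \(M\).\\
1.~If \(u\in\Rc^*\) is dominant, \(\ell(u)>k\), and \(\widehat u\) is in range for \(\Lambda\), then \(\mu'(u)=0\).\\
2.~The restriction of \(\mu'\) to words over \(R\) is a \(k\)-null flow of range \(\Lambda'\).\\
3.~Let \(u\in R^*\) satisfy \(\ell(u)\leq\Lambda'\) and \(\mu'(\alpha u\beta)=0\) for all \(\alpha,\beta\in R\). Put \(C:=\widehat u\). Then
\begin{equation}\label{core}
\mu\text{ vanishes on all words }sC,\ Cp,\ \tau sCp,\ sCp\tau\ \ (s,p\in D^*)\text{ that are in range.}
\end{equation}
\end{lemma}
Proof)
Let \(r_1,\ldots,r_t\in D^*\). A border of \(\tau r_1\cdots\tau r_t\) begins with \(\tau\).
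Therefore this word has a border if and only if, for some \(1\leq j<t\),
\begin{equation}\label{border}
(r_1,\ldots,r_{j-1})=(r_{t-j+1},\ldots,r_{t-1})\ \text{ and }\ r_t\text{ is a prefix of }r_j.
\end{equation}
Every argument below has a mirror image, obtained by reading words from right to left and exchanging prefixes with suffixes.

Proof of part 1.
Let \(u=\ret{r_1}\cdots\ret{r_t}\) be right dominant, and put \(x:=\tau r_1\cdots\tau r_t\).
If \(x\), or \(xd\) with \(d\in D\), had a border, then (\ref{border}) would give \(j<t\) with
\((r_1,\ldots,r_{j-1})=(r_{t-j+1},\ldots,r_{t-1})\) and \(\ret{r_j}\geq\ret{r_t}\).
This is excluded by right dominance.
By Lemma~\ref{domlemma}, the words \(x\) and \(xd\) are therefore dominant.
They are in range, because \(x\tau=\widehat u\) is, and their weights are at least \(\ell(u)>k\). Hence
\[\mu'(u)=\mu(x\tau)=\mu(x)-\sum_{d\in D}\mu(xd)=0.\]
The left dominant case is the mirror image.

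Proof of part 2.
Call \(r\in D^*\) \emph{small} if \(\ret r\in R\) and \emph{large} otherwise. Prefixes and suffixes of small words are small.
If a word \(u\) over \(R\) is in range for \(\Lambda'\), then \(\ell(u)\leq\Lambda'+2M\), and the interior of \(\widehat u\) has weight \(\ell(u)-\lambda\leq\Lambda\).
Thus \(\widehat u\) is in range for \(\Lambda\), and part 1 gives the required vanishing on dominant words.

It remains to check (\ref{rules}).
Let \(u\in R^*\), possibly empty, be such that the words \(u\beta\), \(\beta\in R\), are in range for \(\Lambda'\).
We claim that, for every \(p\in D^*\) with \(\widehat up\) in range for \(\Lambda\),
\begin{equation}\label{complete}
\mu(\widehat up)=\sum_{\substack{r\text{ small}\\ p\text{ is a prefix of }r}}\mu'(u\ret r).
\end{equation}
If \(p\) is large, the sum is empty.
Moreover \(\widehat up\) is nonoverlapping by (\ref{border}), begins with \(\tau\), and has weight greater than \(M\geq k\). So both sides are zero.
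If \(p\) is small, then \(\widehat up\tau\) is in range by the preceding paragraph, and so is \(\widehat upd\) for \(d\in D\). We have
\[\mu(\widehat up)=\mu'(u\ret p)+\sum_{d\in D}\mu(\widehat upd).\]
There are finitely many small words, so (\ref{complete}) follows by downward induction on \(|p|\).
For empty \(p\), (\ref{complete}) is the first rule in (\ref{rules}) for \(\mu'\). Its mirror image gives the second rule.

Proof of part 3.
By symmetry it is enough to treat \(Cp\) and \(\tau sCp\).
The words \(\alpha u\beta\) are in range for \(\Lambda'\).
By part 2, \(\mu'(u\beta)=\sum_{\alpha\in R}\mu'(\alpha u\beta)=0\), and (\ref{complete}) gives \(\mu(Cp)=0\).
If \(s\) is small, (\ref{complete}) with \(\ret su\) in place of \(u\) gives \(\mu(\tau sCp)=0\).

Let \(s\) be large. Then \(\ell(\tau s)>k\), and \(\ret s\) is strictly larger than every letter of \(u\).
If \(p\) is not a prefix of \(s\), then \(\tau sCp\) is nonoverlapping by (\ref{border}): the case \(j=1\) would make \(p\) a prefix of \(s\), and the case \(j\geq2\) would make \(\ret s\) a letter of \(u\).
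Hence \(\mu(\tau sCp)=0\).

For the prefixes \(p\) of \(s\) we use induction on \(|p|\).
For empty \(p\), the word \(\ret su\) is dominant, and \(\mu(\tau sC)=\mu'(\ret su)=0\) by part 1.
For \(p=p'd\) with \(d\in D\) and \(\tau sCp\) in range, (\ref{rules}) gives
\[\mu(\tau sCp)=\mu(\tau sCp')-\mu'(\ret su\ret{p'})-\sum_{e\in D\setminus\{d\}}\mu(\tau sCp'e).\]
The first term vanishes by induction.
The second vanishes by part 1, since \(\ret s>\ret{p'}\) and \(\tau sCp'\tau\) is in range.
The other terms vanish because \(p'e\) is not a prefix of \(s\).
\qed

The last operation removes \(\tau\) from the alphabet.
If \(D\ne\emptyset\), let \(\phi\colon B\to D\) send \(\tau\) to the largest letter of \(D\) and fix the other letters.

\begin{lemma}\label{mergelemma}
Assume that \(D\neq\emptyset\). Let \(C\) be a nonempty word that satisfies \(\ell(C)\leq\Lambda\) and (\ref{core}), and put \(\delta:=\ell(C)-\ell(\phi(C))\).
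Fix \(i\in\Zb\). For nonempty \(s,p\in D^*\) let
\[\nu(i-\ell(s),\,s\phi(C)p):=\mu(i-\ell(s),\,sCp),\]
and let \(\nu\) be zero on all other placed words over \(D\).
Then \(\nu\) is a \(k\)-null flow of range \(\Lambda-\delta\) over \(D\).
\end{lemma}
Proof)
In this proof \(C\) and \(\phi(C)\) always start at site \(i\).
This determines \(s\) and \(p\) from the placed word \(s\phi(C)p\), so \(\nu\) is well defined.
For nonempty \(s\) and \(p\), the word \(s\phi(C)p\) is in range for \(\Lambda-\delta\) if and only if \(sCp\) is in range for \(\Lambda\).
If \(s\phi(C)p=\phi(sCp)\) is dominant and has weight greater than \(k\), the same is true of \(sCp\), by Lemma~\ref{domlemma} and \(\delta\geq0\).
This gives the required vanishing on dominant words.

Let \(w\) be a placed word over \(D\) such that the words \(wb\) are in range for \(\Lambda-\delta\).
Suppose that \(w=s\phi(C)p\) with \(s\) nonempty and \(p\) possibly empty. By (\ref{rules}) and (\ref{core}),
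\[\sum_{b\in D}\nu(wb)=\sum_{b\in D}\mu(sCpb)=\mu(sCp)-\mu(sCp\tau)=\mu(sCp)=\nu(w).\]
For empty \(p\), the last equality holds because both sides are zero.
If \(w\) is not of this form, then \(\nu(w)\) and all \(\nu(wb)\) are zero by definition.
This proves the first rule in (\ref{rules}).
The second follows in the same way from \(\mu(\tau sCp)=\mu(Cp)=0\).
\qed

The flow \(\nu\) is attached to one site.
For this reason we need flows that depend on the place, even to prove statements about total counts.

\section{Expansions in nonoverlapping words}\label{secmain}
We first show that \(0\)-null flows vanish.
Let \(\lmax(v)\) be the largest weight of a letter of \(v\), and \(\lmax(v):=0\) if \(v\) is empty.

\begin{prop}\label{nullprop}
Let \(\mu\) be a \(0\)-null flow of range \(\Lambda\) over a weighted alphabet \(B\), and let \(v\in B^*\) satisfy
\begin{equation}\label{budget}
\Lambda\geq3\ell(v)-2\lmax(v).
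\end{equation}
Then \(\mu(avb)=0\) for all \(a,b\in B\).
\end{prop}
Proof)
We use induction on the pair \((|v|,|B|)\) in lexicographic order, for all weights, ranges, and flows simultaneously.
Since \(\Lambda\geq\ell(v)\), all words \(avb\) are in range. In particular
\begin{equation}\label{toptop}
\mu(\tau v\tau)=\mu(\tau v)-\sum_{b\in D}\mu(\tau vb).
\end{equation}

Case 1: \(\tau\) does not occur in \(v\).
For \(a,b\in D\), the words \(\tau v\), \(\tau vb\), and \(av\tau\) are dominant, so \(\mu\) vanishes on them.
By (\ref{toptop}) it vanishes on \(\tau v\tau\).
For the words \(avb\) with \(a,b\in D\), apply the induction hypothesis to the flow over \(D\) given by Lemma~\ref{restrlemma}.

Case 2: \(\tau\) occurs in \(v\).
Then \(\lmax(v)=\lambda\). Write \(v=s_0Cp_0\), where \(s_0,p_0\in D^*\) and \(C=\widehat u\) with \(u\in\Rc^*\).
We have \(|u|<|v|\) and \(\ell(u)+\lambda\leq\ell(v)\).
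Let \(M:=\max\{\lambda,\lmax(u)\}\). By (\ref{budget}),
\[\Lambda'=\Lambda-2M+\lambda\geq3\ell(u)+2\lambda-2M\geq3\ell(u)-2\lmax(u)\geq\ell(u).\]
By part 2 of Lemma~\ref{derivedlemma}, \(\mu'\) is a \(0\)-null flow of range \(\Lambda'\) over \(R\), and \(u\in R^*\).
The induction hypothesis gives \(\mu'(\alpha u\beta)=0\) for all \(\alpha,\beta\in R\).
Thus (\ref{core}) holds, by part 3 of that lemma.
In particular \(\mu\) vanishes on \(\tau v\), \(\tau vb\), and \(av\tau\) for \(a,b\in D\), and by (\ref{toptop}) on \(\tau v\tau\).

It remains to treat \(a,b\in D\).
Fix a place of \(avb\), and let \(\nu\) be the flow of Lemma~\ref{mergelemma} for the corresponding place of \(C\).
We have \(\ell(v)=\ell(\phi(v))+\delta\).
Since \(C\) contains \(\tau\), we also have \(\delta\geq\lambda-\ell(\phi(\tau))=\lambda-\lmax(\phi(v))\). Hence the range of \(\nu\) satisfies
\[\Lambda-\delta\geq3\ell(\phi(v))+2\delta-2\lambda\geq3\ell(\phi(v))-2\lmax(\phi(v)).\]
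As \(|\phi(v)|=|v|\) and \(|D|<|B|\), the induction hypothesis applies to \(\nu\) and \(\phi(v)\).
We obtain \(\mu(avb)=\nu(a\phi(v)b)=0\) at the chosen place.
\qed

Let \(\A\) be a finite alphabet.
For \(z\in\A^{\Zb}\), let \(I_{i,w}(z)=1\) if \(z_i\cdots z_{i+|w|-1}=w\), and \(I_{i,w}(z)=0\) otherwise.
These indicators generate the group \({\mathcal C}\) of integer valued functions on \(\A^\Zb\) that depend on finitely many coordinates.
For \(x\in\A^n\), let \(\Nmb(w;x)\) be the number of occurrences of \(w\) in \(x\), including those that overlap.
The \emph{circular count} is \(\Ncyc(w;x):=\sum_{i=1}^nI_{i,w}(z)\), where \(z=\cdots xxx\cdots\).
We have
\begin{equation}\label{cyclin}
0\leq\Ncyc(w;x)-\Nmb(w;x)\leq|w|-1.
\end{equation}

\begin{theorem}[main theorem]\label{mainth}
Let \(\A\) be a finite alphabet, \(m\geq3\), and \(w\in\A^m\).
Let \(U_m\) be the set of nonoverlapping words over \(\A\) of length at most \(3m-6\).
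There are integers \(c(i,u)\), \(i\in\Zb\), \(u\in U_m\), only finitely many of them nonzero, such that with \(c(u):=\sum_ic(i,u)\),
\begin{align*}
&1.~I_{0,w}(z)=\sum_{i\in\Zb}\sum_{u\in U_m}c(i,u)I_{i,u}(z)\text{ for all }z\in\A^\Zb,\\
&2.~\Ncyc(w;x)=\sum_{u\in U_m}c(u)\Ncyc(u;x)\text{ for all nonempty }x\in\A^*,\\
&3.~\sup_{x\in\A^*}\Bigl|\Nmb(w;x)-\sum_{u\in U_m}c(u)\Nmb(u;x)\Bigr|<\infty,\text{ and}\\
&4.~P(w)=\sum_{u\in U_m}c(u)P(u)\text{ for every stationary probability }P\text{ on }\A^\Zb.
\end{align*}
\end{theorem}
Proof)
Order \(\A\) arbitrarily and give each letter weight 1.
Let \(G\) be the quotient of \({\mathcal C}\) by the subgroup generated by the \(I_{i,u}\) with \(i\in\Zb\) and \(u\in U_m\).
Let \(\mu(i,y)\) be the class of \(I_{i,y}\) in \(G\). Then (\ref{rules}) holds for all words.
For \(\Lambda=3m-8\), the words in range are those of length at most \(3m-6\).
Dominant words are nonoverlapping, so \(\mu\) is a \(0\)-null flow of range \(\Lambda\).
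The interior \(v\) of \(w\) satisfies \(3\ell(v)-2\lmax(v)=3(m-2)-2=\Lambda\).
Proposition~\ref{nullprop} gives \(\mu(0,w)=0\), which is part 1.

Part 2 follows by summing part 1 over \(|x|\) consecutive shifts of \(\cdots xxx\cdots\).
Part 3 follows from part 2 and (\ref{cyclin}), and part 4 by integrating part 1.
\qed

Words of length at most 2 are nonoverlapping, except for \(aa\), and \(I_{0,aa}=I_{0,a}-\sum_{b\ne a}I_{0,ab}\).

\begin{example}
Let \(\A=\{0,1\}\).\\
1.~For a run, the words used in \cite{takahashi} give
\[I_{0,0^m}=I_{m-1,0}-\sum_{j=1}^{m-1}I_{m-1-j,\,10^j}.\]
2.~Modulo shorter words, changing the first or last letter of a word only changes the sign of its indicator.
This reduces \(avb\) to shorter words whenever one of the four words with interior \(v\) is nonoverlapping.
For \(v=100110\) all four have borders; those of \(0v1\) and \(1v0\) are \(01\) and \(1100\).
An expansion of \(1v1\), which uses two longer words, is
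\[I_{0,11001101}=I_{0,110011010}-I_{0,010011011}+I_{2,0011011}-I_{1,00011011}.\]
\end{example}

\section{Expansions in long nonoverlapping words}\label{seclong}
A sequence of period at most \(k\) contains no nonoverlapping word longer than \(k\).
We show that this is the only obstruction to an expansion in long words.

A \emph{placed sequence} over a weighted alphabet \(B\) is a tiling of \(\Zb\) by intervals labeled with letters, where a letter \(a\) occupies \(\ell(a)\) sites.
It has period \(h\geq1\) if it is invariant under translation by \(h\).
Let \(\Pi_k(B)\) be the finite set of placed sequences that have a period at most \(k\).
For a placed sequence \(z\), let \(\chi_z(i,w)=1\) if \((i,w)\) occurs in \(z\), and \(\chi_z(i,w)=0\) otherwise.
We call a flow \emph{\(k\)-periodic} if it has the form
\[\sum_{z\in\Pi_k(B)}\chi_z\,g_z,\qquad g_z\in G.\]
A word of weight greater than \(k\) that occurs in some \(z\in\Pi_k(B)\) has a border.
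Hence \(k\)-periodic flows are \(k\)-null flows of infinite range.

\begin{prop}\label{perprop}
Every \(k\)-null flow of infinite range over a weighted alphabet is \(k\)-periodic.
\end{prop}
Proof)
We use induction on \((|\Pi_k(B)|,|B|)\) in lexicographic order.
We may subtract \(k\)-periodic flows from the given flow \(\mu\).
If the remainder vanishes on all words of weight at most \(k\), then it is \(0\)-null, and so it is zero by Proposition~\ref{nullprop}.

Case 1: \(B=\{\tau\}\).
By (\ref{rules}), \(\mu(i,\tau^t)=\mu(i,\tau)=\mu(i+\lambda,\tau)\) for all \(i\) and \(t\geq1\).
So \(\mu\) is \(k\)-periodic if \(\lambda\leq k\). If \(\lambda>k\) then \(\mu(\tau)=0\), and \(\mu=0\).

Case 2: \(D\ne\emptyset\) and \(\lambda>k\).
By Lemma~\ref{restrlemma} and the induction hypothesis, the restriction of \(\mu\) to words over \(D\) is \(k\)-periodic.
Subtract the corresponding flow over \(B\).
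The remainder vanishes on all words over \(D\), and these include all words of weight at most \(k\).

Case 3: \(D\ne\emptyset\) and \(\lambda\leq k\).
Apply Lemma~\ref{derivedlemma} with \(M=k\).
The substitution \(\ret r\mapsto\tau r\) gives an injection \(z\mapsto\widehat z\) from \(\Pi_k(R)\) to \(\Pi_k(B)\).
Its image is disjoint from \(\Pi_k(D)\), which is nonempty because all letters have weight at most \(k\).
By the induction hypothesis, \(\mu'=\sum_z\chi_zg_z\) on words over \(R\).
Since \(\chi_{\widehat z}(i,\widehat u)=\chi_z(i,u)\), we may subtract \(\sum_z\chi_{\widehat z}\,g_z\) from \(\mu\) and assume that \(\mu'\) vanishes on words over \(R\).
Then (\ref{core}) holds for every \(C=\widehat u\) with \(u\in R^*\).

For \(C=\tau\) this gives \(\mu(w\tau)=\mu(\tau w)=0\) for all \(w\in D^*\).
Hence the restriction of \(\mu\) to words over \(D\) is a \(k\)-null flow, and it is \(k\)-periodic by the induction hypothesis.
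Subtracting it does not affect the words that contain \(\tau\).
So we may also assume that \(\mu\) vanishes on words over \(D\).

Let \(C=\widehat u\) with \(u\in R^*\), fix its place, and let \(\nu\) be the flow of Lemma~\ref{mergelemma}.
By the induction hypothesis \(\nu\) is \(k\)-periodic, and therefore invariant under translation by \(k!\).
By definition, \(\nu\) vanishes on all sufficiently distant translates of any placed word. Hence \(\nu=0\).
Together with (\ref{core}), this gives \(\mu(sCp)=0\) for all \(s,p\in D^*\).
Every word of weight at most \(k\) that contains \(\tau\) has this form, and the proof is complete.
\qed

\begin{theorem}\label{longth}
Let \(\A\) be a finite alphabet, \(k\geq0\), and \(f\in{\mathcal C}\).
Then \(f\) is a finite integer combination of indicators \(I_{i,u}\) of nonoverlapping words with \(|u|>k\) if and only if \(f(z)=0\) for every \(z\in\A^\Zb\) of period at most \(k\).
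\end{theorem}
Proof)
The condition is necessary, since each such \(I_{i,u}\) satisfies it.
For the converse, order \(\A\) and give each letter weight 1.
Let \(G\) be the quotient of \({\mathcal C}\) by the subgroup generated by these \(I_{i,u}\).
The classes of the indicators of all placed words form a \(k\)-null flow of infinite range.
By Proposition~\ref{perprop}, there are \(g_z\in G\) such that the class of each \(I_{i,w}\) is \(\sum_{z\in\Pi_k(\A)}I_{i,w}(z)g_z\).
By linearity, the class of \(f\) is \(\sum_zf(z)g_z=0\).
\qed

\begin{remark}\label{lengthremark}
For \(|\A|\geq2\), no single length \(d\geq2\) can be omitted if all of \({\mathcal C}\) is to be generated.
Let \(P_h\) be the stationary law obtained by repeating periodically a uniformly distributed block of length \(h\).
The laws \(P_{d-1}\) and \(P_d\) are different.
They agree on all words shorter than \(d\), and both vanish on all nonoverlapping words longer than \(d\).
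\end{remark}

\section{Length of expansions}\label{seclength}
We show that the words in an expansion must sometimes be longer than the given word by a constant factor.
Let \(L(m)\) be the least \(L\) such that, for all strings \(x\) over \(\A\), the circular counts of the nonoverlapping words of length at most \(L\) determine the circular counts of all words of length at most \(m\).
The dependence is not required to be linear.

\begin{theorem}\label{lowerth}
Let \(|\A|\geq2\) and \(m\geq12\). Then
\[\frac98m-9\leq L(m)\leq3m-6.\]
\end{theorem}
Proof)
The upper bound follows from Theorem~\ref{mainth}.
For the lower bound, let \(0,1\in\A\), \(n\geq0\), and \(K:=9n+12\). Let
\[V:=0^n1\,0^{n+1}1\,0^n1\,0^n1\,0^{n+1}1\,0^{n+1}1\,0^n1\,0^n,\qquad|V|=8n+10,\]
and \(W_{ab}:=x_aVy_b\) for \(a,b\in\{0,1\}\), where
\[x_0:=0^K01,\quad x_1:=0^K10,\quad y_0:=10\,0^K,\quad y_1:=01\,0^K.\]
We compare \(X:=W_{00}W_{11}\) and \(Y:=W_{01}W_{10}\).
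A window of length at most \(K\) that crosses a junction between the words \(W_{ab}\) contains only zeros. Hence, for \(|u|\leq K\),
\begin{equation}\label{alternating}
\Ncyc(u;X)-\Ncyc(u;Y)=\sum_{a,b}(-1)^{a+b}\Nmb(u;W_{ab}).
\end{equation}
The content of a window that misses \(x_a\) does not depend on \(a\), so its contribution to (\ref{alternating}) cancels.
The same holds for a window that misses \(y_b\).
The remaining windows contain words \(xVy\), where \(x\) is a nonempty suffix of \(x_a\), \(y\) is a nonempty prefix of \(y_b\), and \(|x|,|y|\leq n+1\).
We check that each such word has a border. This is clear if its first and last letters agree.

Suppose that it begins with 0 and ends with 1. Then \(y\in\{1,01\}\), and the word ends with \(0^n1\).
If \(x\ne0\), then \(x\) begins with \(0^i1\) for some \(1\leq i\leq n\), and this is a border.
If \(x=0\) and \(y=01\), then \(0^{n+1}1\) is a border.
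Finally \(0V1\) is the square of \(0^{n+1}1\,0^{n+1}1\,0^n1\,0^n1\).

Suppose that it begins with 1 and ends with 0. Then \(x\in\{1,10\}\), and the word begins with \(10^n\).
If \(y\ne0\), then \(y\) ends with \(10^j\) for some \(1\leq j\leq n\), and this is a border.
If \(y=0\) and \(x=10\), then \(10^{n+1}\) is a border.
Finally \(1V0\) has the border \(10^n10^{n+1}\).

Thus (\ref{alternating}) is zero for every nonoverlapping \(u\) with \(|u|\leq K\).
For \(u=1V1\) it equals 1, since the only remaining window of that length has \(|x|=|y|=1\), and it contains \(1V1\) only when \(a=b=0\).
Therefore \(L(8n+12)\geq9n+13\).
Since \(L\) is nondecreasing, the choice \(n=\lfloor(m-12)/8\rfloor\) gives \(L(m)\geq(9m-67)/8\).
\qed

We do not know whether \(L(m)/m\) converges, nor the best constant between \(9/8\) and 3.

\section{Tests, normal sequences, and free groups}\label{secappl}
The statistics of the serial test and the approximate entropy test \cite{good,nist} are functions of circular word counts.
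By Theorem~\ref{mainth}, they are functions of circular counts of nonoverlapping words.
The next result shows that a single linear form in counts of nonoverlapping words is nearly optimal for a pair of Markov hypotheses.

\begin{corollary}
Let \(m\geq3\), and let \(P\) and \(Q\) be time-homogeneous Markov chains of order at most \(m-1\) on a finite alphabet \(\A\), with positive initial and transition probabilities.
There are real numbers \(\theta_u\) and \(K\) such that \(T(x):=\sum_{u\in U_m}\theta_u\Nmb(u;x)\) satisfies
\[e^tP(T>t)+Q(T\leq t)\leq e^K\min_{E\subseteq\A^n}\bigl(e^tP(E)+Q(\A^n\setminus E)\bigr)\]
for every sample size \(n\geq m\) and every real \(t\).
\end{corollary}
Proof)
Up to a bounded term, \(\log(Q(x)/P(x))\) is a linear combination of the counts \(\Nmb(w;x)\), \(w\in\A^m\).
By part 3 of Theorem~\ref{mainth}, we can choose \(\theta_u\) and \(K\) with \(|T(x)-\log(Q(x)/P(x))|\leq K\) for all \(x\) of length at least \(m\).
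If \(T(x)>t\) then \(e^tP(x)\leq e^KQ(x)\), and if \(T(x)\leq t\) then \(Q(x)\leq e^{K+t}P(x)\).
So the left-hand side is at most \(e^K\sum_{x\in\A^n}\min\{e^tP(x),Q(x)\}\), which is the right-hand side.
\qed

\begin{corollary}
Let \(P\) be a stationary probability on \(\A^\Zb\) for a finite alphabet \(\A\), let \(x_1x_2\cdots\) be a sequence over \(\A\), and write \(x_1^n=x_1\cdots x_n\).\\
1.~Let \(m\geq3\) and \(\rho_n\geq1\). If \(\Nmb(u;x_1^n)=nP(u)+O(\rho_n)\) for all \(u\in U_m\), then the same holds for all words of length at most \(m\).\\
2.~Let \(k\geq0\), and assume that \(P\) gives no mass to sequences of period at most \(k\).
If \(\Nmb(u;x_1^n)/n\to P(u)\) for all nonoverlapping \(u\) with \(|u|>k\), then the same holds for all words.
In particular, a sequence is normal if and only if every sufficiently long nonoverlapping word \(u\) has frequency \(|\A|^{-|u|}\).
\end{corollary}
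Proof)
Part 1 follows from parts 3 and 4 of Theorem~\ref{mainth}.
For part 2, let \(Q\) be a limit of the word frequencies along a subsequence. It is a stationary probability, and by compactness it is enough to show that \(Q=P\).
The difference \(Q-P\) defines a real valued \(k\)-null flow of infinite range.
By Proposition~\ref{perprop}, it is a signed measure supported on \(\Pi_k(\A)\).
It is nonnegative, because \(P\) gives no mass to that set, and its total mass is zero. Hence \(Q=P\).
For normality take the uniform i.i.d.~law; the case \(|\A|=1\) is trivial.
\qed

Remark~\ref{lengthremark} shows that the assumption on \(P\) in part 2 cannot be dropped.

Finally, let \(F\) be a free group with finite basis \(S\), and identify its elements with reduced words over \(\A=S\cup S^{-1}\).
The counting quasimorphism of a reduced word \(w\) is \(H_w(g):=\Nmb(w;g)-\Nmb(w;g^{-1})\) \cite{brooks}.
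Its homogenization is \(g\mapsto\lim_nH_w(g^n)/n\).
Theorem 2.3 of \cite{HS} states that the real span of the homogenizations of all \(H_w\) is invariant under the automorphisms of \(F\), and hence does not depend on \(S\).

\begin{corollary}
For every reduced word \(w\) of length \(m\geq3\), the function \(H_w\) is at bounded distance from an integer combination of the \(H_u\) with \(u\in U_m\) reduced.
The homogenizations of the \(H_u\) with \(u\) reduced and nonoverlapping span the same space as those of all \(H_w\).
In particular, their span does not depend on the basis \(S\).
\end{corollary}
Proof)
Apply part 3 of Theorem~\ref{mainth} to \(g\) and to \(g^{-1}\), and subtract.
Words that are not reduced occur in neither string.
Words of length at most 2 are handled by the identity stated after that theorem.
Homogenization is linear and removes bounded terms, which gives the second statement.
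The third follows from the theorem quoted above.
\qed

\end{document}
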